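# Weight-Decay Timing Breaks the Information-Exponent Barrier: Sharp Sample Exponents for a ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive weight decay changes both how much a model shrinks and when it shrinks. We determine what the timing is worth for one ReLU neuron, trained on squared loss by one-pass minibatch SGD without momentum, with $d$-dimensional Gaussian inputs. The target is a single-index model with even information exponent $k\ge4$. We assume that it has positive mean, that its correlation with the neuron increases with alignment, and that its square correlates with the hidden coordinate.

If the decay coefficient is chosen before the current batch is seen, the optimal sample complexity of recovering the hidden direction is $d^{k-1+o(1)}$. If a bounded coefficient may depend on the current batch, it is $d^{3-4/k+o(1)}$. Both lower bounds allow adaptive learning rates, adaptive batch sizes, and knowledge of the target. The second exponent is attained by one-sided Equilibrium-Driven Weight Decay (EqWD), called every $\lceil\log^2d\rceil$ steps. The usual two-sided rule, called at every step, needs at most $d^{5-12/(k+1)+o(1)}$ samples. Both guarantees use large batches and a denominator floor tuned to the batch size. Delaying the coefficient by one step restores the $d^{k-1}$ barrier, and so does limiting the batch size to $d$.

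## 1 Introduction

Decoupled weight decay adds one scalar decision to each training step: how far to shrink a tensor (Loshchilov & Hutter, 2019). Adaptive methods make this decision from training statistics. EqWD raises the coefficient when the gradient-to-weight norm ratio departs from its moving mean, and keeps it within a fixed interval (Anonymous, 2027).

Any gain from such a rule has two possible sources. The rule changes the *exposure* $\sum_t\gamma_t\lambda_t$, and it changes which steps receive that exposure. In the EqWD study, an ImageNet margin of 1.049 points shrinks to 0.255 against a fixed coefficient with matched exposure. The study leaves open what timing contributes. There is reason to expect little, since decay acts along the weight vector and cannot itself turn a neuron toward a feature.

We show that timing can change the exponent of the sample complexity. Decay alters the angle through which the accompanying gradient turns the weights. A coefficient computed from the *same* batch can therefore favor some realizations of the gradient noise over others. The loss gradient then restores the radius, while the turn remains. This produces a drift toward the hidden direction at points where the population gradient carries almost no information about it.

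Our contributions, under the assumptions of §2, are:

1. **A separation between timing and exposure.** With suitable batch size, learning rate, and floor, EqWD recovers the target from fewer than $d^5$ samples for every fixed even $k\ge4$ and large $d$. Fixed, scheduled, and one-step-delayed decay need $d^{k-1-o(1)}$ samples (§5, §6).
2. **The optimal exponent for bounded decay.** No bounded controller improves on the exponent $3-4/k$. A one-sided EqWD rule with spaced calls attains it (§5).
3. **A batch-size requirement.** We bound the benefit of timing at each batch size. With batches of size at most $d$, bounded feedback does not lower the exponent (§5).

## 2 Background

Let $x\sim\mathcal N(0,I_d)$ and $z=\langle\theta,x\rangle$ for an unknown unit vector $\theta$. The label $y$ depends on $x$ only through $z$, and the law of $(z,y)$ does not depend on $d$. Write $w=\rho\hat w$ with $\|\hat w\|=1$, and let $m=\langle\hat w,\theta\rangle$ be the overlap. The population loss is

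$$
\mathcal L(w)=\tfrac12\mathbb E(\langle w,x\rangle_+-y)^2=\tfrac14\rho^2-\rho\,\Phi(m)+\tfrac12\mathbb Ey^2,\qquad \Phi(m)=\mathbb E[y\langle\hat w,x\rangle_+]. \tag{1}
$$

Let $H_j$ be the orthonormal Hermite polynomials and $c_j$ the Hermite coefficients of the ReLU. Then $\Phi(m)=\sum_jc_j\mathbb E[yH_j(z)]m^j$. Here $c_j\neq0$ for even $j$, and $c_j=0$ for odd $j\ge3$. We fix an even $k\ge4$ and use three assumptions.

- **(A1)** All moments of $y$ are finite, and $k$ is the smallest $j\ge1$ with $\mathbb E[yH_j(z)]\ne0$. This is the *information exponent*.
- **(A2)** $\mathbb Ey>0$, and $\Phi'>0$ on $(0,1)$.
- **(A3)** $S:=\mathbb E[y^2z]\ne0$.

Thus $\Phi$ is even, $\Phi_0:=\Phi(0)>0$, and $\Phi'(m)\asymp m^{k-1}$ for small positive $m$. An example for each even $k$ is
$$y=1+\operatorname{sign}(c_k)H_k(z)+H_{k+1}(z),$$
for which $\Phi(m)=c_0+|c_k|m^k$ and $|S|=2\sqrt{k+1}$.

Training starts from a uniformly random direction. Step $t$ averages the squared-loss gradient over $B_t$ fresh samples to obtain $g_t$, and sets

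$$
w_{t+1}=(1-\gamma_t\lambda_t)w_t-\gamma_tg_t. \tag{2}
$$

The weights are never projected onto a sphere. If $G_t$ is the part of $-g_t$ orthogonal to $w_t$, then

$$
w_{t+1}=R_t\hat w_t+\gamma_tG_t,\qquad R_t=(1-\gamma_t\lambda_t)\rho_t-\gamma_t\langle g_t,\hat w_t\rangle. \tag{3}
$$

The direction therefore moves with step size $\gamma_t/R_t$, which depends on $\lambda_t$. Up to constants, this suggests the drift

$$
\mathbb E\,\Delta m\approx\gamma m^{k-1}+\gamma^2B^{-1/2}\chi-\gamma^2\frac dB\,m, \tag{4}
$$

where $\chi$ is the covariance of $\lambda_t$ with the standardized noise along $\theta$. The three terms come from the population gradient, from timing, and from noise in the other directions. Equation (4) is only a guide, and the proofs do not assume it.

## 3 Related Work

**Adaptive weight decay.** Xie et al. (2023) schedule decay from gradient norms, and Ghiasi et al. (2023) make it proportional to the gradient-to-weight ratio. Anonymous (2027) introduce EqWD and its one-sided variants. They bound its coefficient and prove local stability on a scalar quadratic. We use their controller and ask what it can learn.

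**Information-exponent barriers.** Ben Arous et al. (2021) identify the $d^{k-1}$ scale for spherical online SGD. We use their division of training into search and descent phases. Arnaboldi et al. (2024) study the role of batch size, and Barzilai & Shamir (2026) prove the lower bound for standard SGD. The exponent in Theorem 1 is thus known. That theorem adapts it to our model and to hyperparameters chosen by feedback. The main new results are Theorems 2 and 3.

**Non-correlational updates.** Batch reuse (Dandi et al., 2024; Lee et al., 2024) and changes of loss (Joshi et al., 2024) expose nonlinear functions of the label. Their limits are described by the generative exponent (Damian et al., 2024). The closest mechanism is that of Tsiolis et al. (2025), who extract $y^2$ by updating two layers in sequence on one sample. Such methods can reach nearly linear sample complexity. Under (A3), averaging $y^2x$ already does so. Our exponents concern what is possible when only the scalars in (2) and the batch size may be chosen.

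**Decay and directional dynamics.** The link between decay and an effective angular step is established for scale-invariant models (Li & Arora, 2020; Kosson et al., 2024). Second-order drift caused by gradient noise appears in Blanc et al. (2020) and Li et al. (2022). The timing term in (4) is a related cross term between the noise and the decay coefficient.

## 4 Predictable and Bounded Decay

Let $\mathcal F_t$ contain $\theta$, the initialization, all earlier batches, and any auxiliary randomness independent of the remaining samples. The learning rate $\gamma_t>0$ and the batch size $B_t\ge1$ are always $\mathcal F_t$-measurable.

- A rule is **predictable** if $\lambda_t$ is also $\mathcal F_t$-measurable. Its size and sign are unrestricted.
- A rule is **bounded** if $|\lambda_t|\le\Lambda$ for a constant $\Lambda$ independent of $d$. Its coefficient may depend on $\mathcal F_t$ and on the entire current batch.

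We call EqWD at every $K$-th step. Fix $\lambda_0,\beta>0$, $a\in(0,1)$, and $b\in[0,1)$. A call computes

$$
r_t=\frac{\|g_t\|}{\|w_t\|},\quad \mu_t=a\mu_{t-K}+(1-a)r_t,\quad e_t=r_t-\mu_t,\quad v_t=bv_{t-K}+(1-b)e_t^2, \tag{5}
$$

$$
q_t=\frac{\psi(e_t)}{\max(\sqrt{v_t},\sigma_{\min})},\qquad \lambda_t=\lambda_0(1+\beta q_t). \tag{6}
$$

The first call sets $\mu_t=r_t$ and $v_t=0$. Between calls, $q_t=0$. The *two-sided* rule uses $\psi(e)=|e|$, and the *one-sided* rules use $\psi(e)=e_+$ or $(-e)_+$.

With $K=1$, these are the rules of Anonymous (2027) with the additive numerical stabilizer set to zero. As they observe, $v_t\ge(1-b)e_t^2$ gives
$$\lambda_0\le\lambda_t\le\lambda_{\max}:=\lambda_0\bigl(1+\beta/\sqrt{1-b}\bigr).$$
Hence all these rules are bounded. We write $\bar\lambda=\lambda_0+\frac12$ and $\rho_*=\Phi_0/\bar\lambda$. This is the equilibrium radius under fixed decay $\lambda_0$ at zero overlap.

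## 5 Theoretical Analysis

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(d^{-n})$ for every $n$. A rule *fails within $N$ samples* if, w.o.p., every iterate computed from at most $N$ samples has $|m_t|\le d^{-1/k}$. The lower bounds are uniform over rules, given $\Lambda$.

For the upper bounds, fix a tolerance $\iota\in(0,1)$ and an initial radius $\rho_0\in(0,\rho_*]$. A rule *recovers the target* if its final overlap satisfies $|m|\ge1-\iota$ with probability $1-o(1)$. Throughout, $\delta>0$ is arbitrary and fixed.

**Theorem 1 (Predictable decay).** *Under (A1), every predictable rule fails within $d^{k-1-\delta}$ samples. Under (A1) and (A2), fixed decay $\lambda_0$ with a suitable learning rate and batch size recovers the target from $d^{k-1+\delta}$ samples.*

**Theorem 2 (Limit of bounded feedback).** *Under (A1), every bounded rule fails within $d^{3-4/k-\delta}$ samples. If also $B_t\le d^\omega$ for all $t$, where $1\le\omega<2-2/k$, it fails within*

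$$
d^{\,1+(2-\omega)(k-2)-\delta} \tag{7}
$$

*samples. At $\omega=1$ this is $d^{k-1-\delta}$.*

*Proof sketch.* Consider overlaps near a level $M$. Unless $B\gtrsim(Md)^2$, noise in irrelevant directions outweighs any bounded choice of decay. A larger batch raises $m^2$ by only about $1/d$ through timing, whatever the coefficient. Crossing the level this way costs $M^4d^3$ samples. Crossing it with the population gradient costs $dM^{4-2k}$. The two costs agree at $M=d^{-1/k}$. Appendix A.2 gives the proof, including arbitrarily large steps.

**Theorem 3 (Learning by timing).** *Assume (A1)–(A3), and fix $\lambda_0,\beta,a,b$ as in §4. For all sufficiently small $\epsilon>0$, there are a batch size $B$ and a learning rate $\gamma$, both constant during training, for which EqWD with floor $\sigma_{\min}=d^\epsilon B^{-1/2}$ has the following guarantees.*

1. *Either one-sided rule, with $K=\lceil\log^2d\rceil$, recovers the target from $d^{3-4/k+\delta}$ samples. Here $B=d^{2-2/k+O(\epsilon)}$, and $\gamma$ is any sufficiently small constant.*
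2. *The two-sided rule and both one-sided rules, with $K=1$, recover the target from $d^{5-12/(k+1)+\delta}$ samples. Here $B=d^{2-4/(k+1)+O(\epsilon)}$ and $\gamma=d^{\epsilon/2}B^{-1/2}$.*

*Proof sketch.* Near zero overlap, the population gradient is nearly radial and balances the decay. Fluctuations of its norm then measure the radial noise. By (A3), radial noise is correlated with noise along $\theta$. A one-sided response thus gives $\chi\ne0$ in (4).

For the absolute value, this first-order effect cancels. However, each surcharge reduces the radius and raises the next ratio. This skews later residuals and leaves a smaller response of definite sign. Either sign suffices because $\Phi$ is even. Timing moves the overlap until the population gradient takes over. Appendices A.3–A.5 give the proof.

Part 1 matches the first bound in Theorem 2. Part 2 matches (7) at $\omega=2-4/(k+1)$, so per-step EqWD has the optimal exponent *for the batch size it uses*. Both exponents are smaller than $k-1$ for every $k\ge4$.

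| Decay rule | Sample exponent | $k=4$ | $k\to\infty$ |
|---|---|---|---|
| Best predictable rule | $k-1$ | 3 | $\infty$ |
| Two-sided EqWD at every step (upper bound) | $5-12/(k+1)$ | 2.6 | 5 |
| Best bounded rule | $3-4/k$ | 2 | 3 |

## 6 Consequences for Fixed-Decay Controls

Fixed coefficients and schedules are predictable. So is a replay of EqWD's coefficients from an independent run, and so is EqWD itself when each coefficient is applied one step late. At a constant learning rate, shifting a coefficient sequence by one step changes its exposure by at most $\gamma\lambda_{\max}$. Theorem 1 applies to all these controls.

**Corollary 1 (Risk gap).** *Assume (A1)–(A3). Consider any polynomial number of predictable runs, each using at most $d^{k-1-\delta}$ samples. W.o.p., all their iterates satisfy*

$$
\mathcal L(w_t)-\min\mathcal L\ge\Phi(1)^2-\Phi_0^2-o(1).
$$

*For any fixed positive tolerance, the runs in Theorem 3 end within that tolerance of $\min\mathcal L$ with probability $1-o(1)$, provided $\lambda_0$, $\iota$, and $\gamma$ are small enough.*

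The predictable runs may share data. The corollary therefore covers a search over a polynomial grid of coefficients, even when the grid point is selected afterward to match an EqWD run's exposure.

## 7 Discussion

Exposure matching removes every form of adaptivity at once. A one-step delay is a more selective control, because it preserves feedback from the training history and removes dependence on the current batch. In our model, that dependence accounts for the whole improvement in the exponent.

The results are asymptotic and concern one neuron, Gaussian inputs, and SGD without momentum. We report no experiments and make no claim about deep networks. Assumption (A3) excludes even link functions from Theorem 3. The floor is active throughout the search phase, so the theorem uses the moving mean and a denominator slightly above the noise scale. It does not show that estimating this scale through $v_t$ is necessary.

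## 8 Conclusion

For the single-index targets studied here, letting a bounded decay coefficient see the current batch lowers the optimal sample exponent from $k-1$ to $3-4/k$. The gradient-to-weight ratio contains enough information to attain this limit.

## A Proofs

Let $L=d^\epsilon$, where $\epsilon>0$ is small in terms of $k$ and $\delta$. Constants $c,C>0$ do not depend on $d$, and $\tilde O$ hides a fixed power of $\log d$. All inequalities are for large $d$.

### A.1 One-step geometry

Put $\hat w'=(\theta-m\hat w)/\sqrt{1-m^2}$, and for a sample write
$$u=\langle\hat w,x\rangle,\qquad u'=\langle\hat w',x\rangle,\qquad Y=(y-\rho u)\mathbf 1\{u>0\}.$$
Its negative gradient is $Yx$. The remaining $d-2$ coordinates of $x$ are independent of $(u,u',y)$, so

$$
-g=\bigl(\Phi(m)-\tfrac\rho2+\xi\bigr)\hat w+G,\qquad G=\bigl(\sqrt{1-m^2}\,\Phi'(m)+\xi'\bigr)\hat w'+G'',\qquad \|G''\|^2=\frac{\sum_iY_i^2}{B^2}\chi^2_{d-2}. \tag{8}
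$$

Here $(\xi,\xi')$ is the centered batch mean of $(Yu,Yu')$. The vector $G''$ is orthogonal to $\hat w$ and $\hat w'$, and the chi-square variable is independent of the $(u_i,u_i',y_i)$.

Every moment of $Y/(1+\rho)$ is uniformly bounded. By Rosenthal's inequality, the same holds for $\sqrt B(\xi,\xi')/(1+\rho)$. The quantity $\sqrt{1-m^2}\,\Phi'(m)=\mathbb E[y\mathbf 1\{u>0\}u']$ is also bounded.

Given $(z,y)$, the variable $u$ has law $\mathcal N(mz,1-m^2)$. For $|m|\le\frac12$ this has three consequences.

- The function $\nu(\rho,m)=\mathbb EY^2$ and the covariance matrix of $(Yu,Yu')$ are smooth in $(\rho,m)$.
- No nontrivial linear combination of $y$ and $u$ vanishes on $\{u>0\}$. Compactness then gives $\nu\ge c(1+\rho)^2$.
- The covariance matrix is positive definite for $\rho>0$, since $Y=0$ on $\{u<0\}$ and $Y\neq0$ almost surely on $\{u>0\}$.

At $m=0$ we have $u'=z$, and $\mathbb E[yz]=0$ gives

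$$
\operatorname{Cov}(Yu,Yu')=S/\sqrt{2\pi}. \tag{9}
$$

The initialization satisfies $|m_0|\le L/\sqrt d$ w.o.p. If an iterate equals zero, it remains zero, and we set $m=0$.

### A.2 Lower bounds

**Proposition 1 (Crossing a level).** *Assume (A1). Let $L^4d^{-1/2}\le M\le d^{-1/k}$ and $N\le dM^{4-2k}/L^3$. For a bounded rule, call a step large if $\sqrt{B_t}>Md/L^4$. For a predictable rule, call no step large. If at most $M^2d/L^3$ large steps can occur within $N$ samples, then w.o.p. $|m_t|\le M$ within that budget.*

*Proof.* **A good event.** Condition on $\mathcal F_t$ at a step within the budget with $|m|\le M$. Multiply $w_{t+1}$ by $\sqrt B/(\gamma(1+\rho))$, and write the result as $A\hat w+\Gamma$ with $\Gamma\perp\hat w$. Then $A=A_0+\Delta$, where $A_0$ is $\mathcal F_t$-measurable and

$$
\Delta=\frac{\sqrt B\,\xi}{1+\rho}\quad\text{(predictable rule)},\qquad \Delta=\frac{\sqrt B(\xi-\lambda\rho)}{1+\rho}\quad\text{(bounded rule)}.
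$$

Also $\langle\Gamma,\theta\rangle=\bar Z+Z$. Here $Z$ is centered with bounded moments, and the mean satisfies
$$\bar Z^2\le CBM^{2k-2}\le CM^2d/L^3.$$
Put $\tau=\langle\Gamma,\theta\rangle/\|\Gamma\|$, with $\tau=0$ if $\Gamma=0$. The following event $\mathcal G$ holds w.o.p.:

$$
|Z|\le\sqrt L,\qquad\|\Gamma\|^2\le L^2d,\qquad\tau^2\le\frac{L^2(1+\bar Z^2)}d,\qquad|\Delta|\le\frac{Md}{L^3}\ \text{ unless the step is large}.
$$

Only the bound on $\tau$ needs more than Markov's inequality. Let $V=\sum_iY_i^2/(B(1+\rho)^2)$, so that $\|\Gamma\|^2\ge V\chi^2_{d-2}$. If $B\le L$, Cauchy–Schwarz gives $\tau^2\le\sum_i(u_i')^2/\chi^2_{d-2}\le L^2/d$ w.o.p. If $B>L$, the lower-tail bound for nonnegative variables gives $V\ge c$ except with probability $e^{-cL}$, and the bound follows.

By Paley–Zygmund applied to $V$, the event $\mathcal E=\{\|\Gamma\|^2\ge cd\}$ has probability at least $c$ for every $B$.

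**The increment.** The new overlap is $m\cos\varphi+\tau\sin\varphi$, where $(\cos\varphi,\sin\varphi)$ is the unit vector along $(A,\|\Gamma\|)$. Let $D$ be the change in $m^2$. Cauchy–Schwarz gives $D\le\tau^2$, which is $o(M^2)$ on $\mathcal G$. If also $|m|\ge M/2$, then on $\mathcal G$

$$
D\le2m\tau\sin\varphi\cos\varphi-\tfrac12m^2\sin^2\varphi\le4\tau^2-\tfrac14m^2\sin^2\varphi. \tag{10}
$$

Define $\pi=4L^2(\bar Z^2+\mathbf 1\{\text{large}\})/d$ and $\vartheta=L/M^2$. For $M/2\le|m|\le M$, we claim that

$$
\mathbb E\bigl[e^{\vartheta(D-\pi)}\mathbf 1_{\mathcal G}\mid\mathcal F_t\bigr]\le1. \tag{11}
$$

For a large step, $D\le\tau^2\le\pi$ on $\mathcal G$. For the other steps, we find a variable $\Xi$ with $D-\pi\le\Xi$ on $\mathcal G$.

Suppose $|A_0|\le Md/L^2$. On $\mathcal G\cap\mathcal E$ we have $\sin^2\varphi\ge cL^4/(M^2d)$. The second bound in (10) allows

$$
\Xi=U(4L^{-2}-c\mathbf 1_{\mathcal E}),\qquad U=L^4/d.
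$$

Suppose instead that $|A_0|>Md/L^2$, and put $U=M^2d/A_0^2\le L^4/d$. On $\mathcal G$, both $|\Delta|$ and $\|\Gamma\|$ are at most $|A_0|/L$. Hence

$$
\left|\frac A{A^2+\|\Gamma\|^2}-\frac1{A_0}\right|\le C\,\frac{|\Delta|+\|\Gamma\|^2/|A_0|}{A_0^2}\le\frac{CMd}{L^3A_0^2}.
$$

The cross term in (10) equals $2mA(\bar Z+Z)/(A^2+\|\Gamma\|^2)$. Its $Z$ part is at most $2mZ/A_0+CU/L^2$. Its $\bar Z$ part is at most $4M|\bar Z|/|A_0|\le\pi+U/L^2$. On $\mathcal G\cap\mathcal E$ we have $m^2\sin^2\varphi\ge cU$. We may thus take

$$
\Xi=2mZ/A_0+U(CL^{-2}-c\mathbf 1_{\mathcal E}).
$$

In both cases $\mathbb E\Xi\le-cU$, $\mathbb E\Xi^2\le CUL^4/d$, and $\vartheta|\Xi|\le1$ on $\mathcal G$. Since $1+x+x^2$ is always positive,
$$e^{\vartheta\Xi}\mathbf 1_{\mathcal G}\le1+\vartheta\Xi+\vartheta^2\Xi^2.$$
Taking expectations and using $\vartheta L^4/d\le L^{-3}$ proves (11).

**Excursions.** The hypotheses give $\sum_t\pi_t\le CM^2/L$ within the budget. On the good events, exceeding $M$ requires an excursion that starts with $m^2\le M^2/2$ and stays in $M/2\le|m|\le M$ until it exits upward. Along it, $\vartheta\sum_t(D_t-\pi_t)\ge L/4$. For a fixed starting time, (11) and the maximal inequality for nonnegative supermartingales bound this probability by $e^{-L/4}$. A union bound over at most $N$ starting times and good events completes the proof. ∎

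*Proof of the lower bounds in Theorems 1 and 2.* For predictable rules, take $M=L^4d^{-1/2}$ and $N=d^{k-1}L^{13-8k}$.

For bounded rules with $B_t\le d^\omega$, take $M=L^4d^{\omega/2-1}$. No step is large, and we may take $N=d^{1+(2-\omega)(k-2)}L^{13-8k}$.

For unrestricted batches, take $M=d^{-1/k}$ and $N=d^{3-4/k}/L^{11}$. The number of large steps is at most $NL^8/(Md)^2=M^2d/L^3$. ∎

### A.3 Descent phase

From now on, (A2) holds, $B\ge d$ and $\gamma$ are constant during training, $\gamma$ is small, and $\lambda_t\in[\lambda_0,\lambda_{\max}]$. The horizon $T$ is polynomial in $d$. While $\rho_t$ stays in a fixed compact subset of $(0,\infty)$, (8) gives w.o.p.

$$
|\xi_t|+|\xi_t'|\le LB^{-1/2},\qquad\|G_t''\|^2=d\,\nu(\rho_t,m_t)/B+O(L\sqrt d/B). \tag{12}
$$

Since $\rho_{t+1}^2=R_t^2+\gamma^2\|G_t\|^2$, it follows that

$$
\rho_{t+1}=\rho_t+\gamma\bigl[\Phi(m_t)-(\tfrac12+\lambda_t)\rho_t+O(\gamma)+o(1)\bigr]. \tag{13}
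$$

By induction, $\rho_t$ remains in $[\rho_-,4\Phi(1)]$, where $\rho_-=\frac12\min\{\rho_0,\Phi_0/(\frac12+\lambda_{\max})\}$.

Let $R_t^0$ be $R_t$ with $q_t$ and $\xi_t$ set to zero. It is $\mathcal F_t$-measurable, and

$$
\frac\gamma{R_t}=\frac\gamma{R_t^0}+\gamma^2Q_t,\qquad Q_t=\frac{\lambda_0\beta q_t\rho_t-\xi_t}{R_t^0R_t}=O(1).
$$

With $p_t=\gamma\langle G_t,\theta\rangle/R_t$, (3) gives $m_{t+1}=(m_t+p_t)(1+\gamma^2\|G_t\|^2/R_t^2)^{-1/2}$. Therefore

$$
m_{t+1}-m_t=\frac\gamma{R_t}(1-m_t^2)\Phi'(m_t)+\gamma^2\sqrt{1-m_t^2}\,Q_t\xi_t'+\eta_t+O\bigl(\gamma^2(|m_t|+|p_t|)\|G_t\|^2\bigr), \tag{14}
$$

where $\eta_t=\gamma\sqrt{1-m_t^2}\,\xi_t'/R_t^0$ is a martingale difference. Burkholder's inequality and a union bound give, w.o.p.,

$$
\Bigl|\sum_{t\in I}\eta_t\Bigr|\le L\gamma\sqrt{|I|/B}\qquad\text{for every integer interval }I\subseteq[0,T]. \tag{15}
$$

**Lemma 1 (Descent).** *Suppose $|Q_t|\le\bar Q$ on the event (12), and let $M=o(1)$ satisfy*

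$$
L\gamma\bar QB^{-1/2}=o(M^{k-1}),\qquad\gamma d/B=o(M^{k-2}),\qquad L^2\gamma/B=o(M^k).
$$

*On the events (12) and (15), once $|m_t|\ge M$, the overlap reaches $|m|\ge1-\iota$ within $CM^{2-k}/\gamma$ further steps and stays there until time $T$.*

*Proof.* By symmetry, take $m>0$. On $[M/2,1-\iota/2]$ we have $\Phi'(m)\asymp m^{k-1}$, $|p_t|\le m$, and $\|G_t\|^2\le C(m^{2k-2}+d/B)$. For small $\gamma$, (14) and the first two hypotheses give
$$m_{t+1}-m_t\ge c\gamma m_t^{k-1}+\eta_t.$$

Let $h\ge M$, and consider $n$ consecutive steps starting from points in $[h/2,1-\iota/2]$. By (15) and the third hypothesis, their total gain is at least

$$
c\gamma h^{k-1}n-CL^2\gamma/(BM^{k-1})=c\gamma h^{k-1}n-o(M).
$$

Starting from at least $h$, the overlap thus reaches $\min(2h,1-\iota/2)$ in $O(h^{2-k}/\gamma)$ steps without falling below $h/2$. Summing over dyadic $h$ gives the time bound. One step changes $m$ by at most $C\gamma\le\iota/4$, so the same gain bound keeps every later excursion below $1-\iota/2$ above $1-\iota$. ∎

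*Proof of the upper bound in Theorem 1.* Take $q_t=0$, a small constant $\gamma$, $M=d^{-1/2}/L$, and $B=\lceil L^4M^{-k}\rceil$. Then $|m_0|\ge M$ with probability $1-O(1/L)$. Lemma 1 applies with $\bar Q=CLB^{-1/2}$. It uses $O(L^4M^{2-2k})=d^{k-1}L^{O(1)}$ samples. ∎

### A.4 Response of the controller

Cases 1 and 2 refer to the two parts of Theorem 3. In case 2, $\gamma=\sqrt{L/B}$. In both cases, define $M$ and $B$ by

$$
\sqrt B=L^5Md,\qquad M^{k-1}=L^2\gamma B^{-1/2}. \tag{16}
$$

Rounding $B$ changes these relations only by factors $1+o(1)$. They give $M=d^{-1/k+O(\epsilon)}$ in case 1 and $M=d^{-2/(k+1)+O(\epsilon)}$ in case 2.

Since $k\ge4$, we may take $\epsilon$ so small that $M\le L^{-20}$ and $\sqrt{d/B}\le L^{-20}$. In case 1 we may also require $M^3d\ge L^{20}$. Set

$$
T_0=\frac{M\sqrt B}{L^3\gamma^2},\qquad T=\lceil L^6T_0\rceil\le d^4.
$$

Then $M\sqrt d\ge L^{15}$. Moreover, $T_0\ge L^{20}/M$ in case 1 and $T_0\ge L^{20}\sqrt B$ in case 2.

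**Lemma 2 (Response).** *There is a deterministic sign $\varsigma$ such that, with probability $1-o(1)$,*

$$
\varsigma\sqrt B\sum_{j<t}Q_j\xi_j'\ge\frac t{L^2}-T_0
$$

*for all $t\le T$, up to and including the first time that $|m_t|\ge M$.*

*Proof.* All estimates concern steps before this stopping time.

**Step 1: Gaussian coupling.** We use the following consequence of Theorem 1 of Bonis (2020). Let $p\ge2$, and take i.i.d. centered vectors in $\mathbb R^2$ with identity covariance and bounded $(p+2)$-th moment. Their normalized sum over $B$ terms is within $C/\sqrt B$ of a standard Gaussian in the Wasserstein distance $W_p$.

Apply this conditionally at each step with $p=20$, enlarging the filtration. We obtain standard Gaussian pairs $(\zeta_t,\zeta_t')$, each independent of $\mathcal F_t$. By Markov's inequality and a union bound, with probability $1-o(1)$ all steps satisfy $|\zeta_t|,|\zeta'_t|\le\log d$ and

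$$
\sqrt B\,\xi_t=s_{1,t}\zeta_t+O(B^{-1/4}),\qquad\sqrt B\,\xi_t'=s_{2,t}\zeta_t+s_{3,t}\zeta_t'+O(B^{-1/4}). \tag{17}
$$

The $s_{i,t}$ are the Cholesky entries of the covariance matrix in Appendix A.1, and are smooth in $(\rho_t,m_t)$. Let $s_i$ be their values at $(\rho_*,0)$. Then $s_1>0$, and $s_2\ne0$ by (9) and (A3).

The martingales below are stopped when a stated bound first fails. Their increments have conditional sub-exponential norm $\tilde O(1)$. Bernstein's inequality therefore bounds their first $n$ terms by $\tilde O(\sqrt n)$, simultaneously for all $n\le T$.

**Step 2: ratio and radius.** By (12) and (16),
$$\Phi(m_t)-\Phi_0=O(L^{-18}B^{-1/2}),\qquad \|G_t\|^2=d\nu/B+O(L^{-19}B^{-1/2}).$$
Expanding $\rho_{t+1}=(R_t^2+\gamma^2\|G_t\|^2)^{1/2}$ gives

$$
\rho_{t+1}=\rho_t+\gamma\bigl[\bar\lambda(\rho_*-\rho_t)-\lambda_0\beta q_t\rho_t+f_1(\rho_t,m_t,q_t)+\tilde O(B^{-1/2})\bigr]. \tag{18}
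$$

In particular $\rho_t\le\rho_*+o(1)$, so $\Phi_0-\rho_t/2\ge\lambda_0\rho_*/2$. We can thus expand the norm in (8) to get

$$
r_t=\frac{\Phi_0}{\rho_t}-\frac12+f_2(\rho_t,m_t)+\frac{\xi_t}{\rho_t}+O(L^{-2}B^{-1/2}). \tag{19}
$$

The deterministic functions $f_1,f_2$ account for $d\nu/B$ under the square roots. Both have $C^1$ norm $O(d/B)$. Equation (14) gives $|m_{t+1}-m_t|\le CL^2B^{-1/2}$. Changes of $m$ over $K$ steps therefore affect $f_1$ and $f_2$ by $O(L^{-2}B^{-1/2})$.

Put $E_t=\sqrt B\,e_t$. The filter identity of Anonymous (2027), immediate from (5), reads

$$
E_t=a\bigl(E_{t-K}+\sqrt B(r_t-r_{t-K})\bigr). \tag{20}
$$

We claim that $|E_t|\le L$ at every call. Then $\sqrt{v_t}\le\sigma_{\min}$, and so $q_t=\psi(E_t)/L$. We also claim that

$$
E_t=\tilde O(1),\qquad\rho_t=\rho_*+\tilde O(1/L) \tag{21}
$$

at every call in case 1, and for all $t\ge3L/\gamma$ in case 2.

In case 1, each call follows $K-1$ steps with $q=0$. On those steps, the deterministic part of (18) contracts in $\rho$ by a factor at most $1-\gamma\bar\lambda/2$. Hence $|\rho_t-\rho_*|\le Cd/B+\tilde O(B^{-1/2})$ at calls. Comparing two successive blocks step by step gives $|\rho_t-\rho_{t-K}|=\tilde O(B^{-1/2})$. Equations (19) and (20) now prove both claims.

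In case 2, $|\rho_{t+1}-\rho_t|\le C\gamma$ gives $|E_t|\le C\sqrt L$. This proves the first claim and shows that $q_t\le C/\sqrt L$. After $L/\gamma$ steps, (18) gives $|\rho_t-\rho_*|\le C/\sqrt L$, and hence $\sqrt B|\rho_{t+1}-\rho_t|\le C$. After $2L/\gamma$ steps, (20) gives $E_t=\tilde O(1)$, so $q_t=\tilde O(1/L)$. A final use of (18) proves (21).

**Step 3: averaging the current noise.** Let $t_1=K$ in case 1 and $t_1=\lceil4L/\gamma\rceil$ in case 2. Let $\mathcal C_t$ be the set of calls in $[t_1,t)$. At these calls, $e_j=a(r_j-\mu_{j-K})$. With $\alpha=as_1/\rho_*$, equations (17), (19), and (21) yield

$$
E_j=\alpha\zeta_j+X_j+\tilde O(1/L),\qquad Q_j=\frac{\lambda_0\beta}{\rho_*L}\,\psi(\alpha\zeta_j+X_j)+\tilde O(L^{-2}).
$$

Here the offset
$$X_j=a\sqrt B\Bigl(\Phi_0/\rho_j-\tfrac12+f_2(\rho_j,m_j)-\mu_{j-K}\Bigr)$$
is $\mathcal F_j$-measurable and of size $\tilde O(1)$. For a standard Gaussian $\zeta$, define

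$$
F(x)=\mathbb E[\zeta\,\psi(\alpha\zeta+x)]=\alpha\,\mathbb E\,\psi'(\alpha\zeta+x).
$$

Steps before $t_1$ contribute $O(Lt_1)=o(T_0)$ to the sum in the lemma. Each step between calls contributes $\tilde O(B^{-1/2})$. At a call, the $\zeta_j'$ term in (17) has conditional mean zero against $\psi(\alpha\zeta_j+X_j)$. Martingale concentration gives

$$
\sqrt B\sum_{j<t}Q_j\xi_j'=\frac{\lambda_0\beta s_2}{\rho_*L}\sum_{j\in\mathcal C_t}F(X_j)+\tilde O(t/L^2)+o(T_0).
$$

It therefore suffices to prove, with a deterministic choice of sign, that

$$
\pm\sum_{j\in\mathcal C_t}F(X_j)\ge tL^{-2/3}-o(T_0). \tag{22}
$$

**Step 4: one-sided rules.** Let $n=|\mathcal C_t|\ge(t-t_1)/K-1$. The identity $e_j=\frac a{1-a}(\mu_j-\mu_{j-K})$ makes $\sum E_j$ telescope. The sum is thus bounded by $C\sqrt B$ times the range of the ratios observed at calls. This is $O(1/M)$ in case 1 and $O(\sqrt B)$ in case 2, hence $o(T_0)$ in both. It follows that

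$$
\Bigl|\sum_{j\in\mathcal C_t}X_j\Bigr|\le n/2+o(T_0).
$$

Let $\Pi=\tilde O(1)$ bound $|X_j|$. For $\psi(e)=e_+$, we have $F(x)=\alpha\,\mathbb P(\alpha\zeta+x>0)$, and

$$
F(x)\ge F(-1)\,\frac{1+x}{1+\Pi}\qquad\text{for }|x|\le\Pi.
$$

Indeed, the right side is nonpositive for $x\le-1$ and at most $F(-1)$ otherwise. Summing gives (22), since $K$ and $\Pi$ are polylogarithmic. For $\psi(e)=(-e)_+$, apply the same argument to $-F(-x)$.

**Step 5: the two-sided rule in case 2.** Now $F$ is odd, $F'(x)=\sqrt{2/\pi}\,e^{-x^2/(2\alpha^2)}$, and $F''$ is bounded. Define

$$
P_t=-\frac{\bar\lambda\sqrt B}{\rho_*}(\rho_{t+1}-\rho_t),\qquad\kappa=\frac{\bar\lambda\lambda_0\beta}{\sqrt L},\qquad\ell_t=\frac{L\bar\lambda(\rho_*-\rho_t)}{\lambda_0\beta\rho_*}.
$$

For $t\ge3L/\gamma$, (18) and (21) give
$$P_t=\kappa(|E_t|-\ell_t)+\tilde O(1/L),\qquad \ell_t=\tilde O(1),\qquad |\ell_{t+1}-\ell_t|\le CL\gamma.$$
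By (19),

$$
\sqrt B(r_{t+1}-r_t)=\frac{s_1}{\rho_*}(\zeta_{t+1}-\zeta_t)+P_t+\tilde O(1/L).
$$

Unroll (20) for $J=\lceil\log^2d\rceil$ steps. For $t\ge t_1$, we obtain $X_t=X_t^0+W_t+\tilde O(1/L)$, where

$$
X_t^0=-\alpha(1-a)\sum_{i=1}^Ja^{i-1}\zeta_{t-i},\qquad W_t=\sum_{i=1}^Ja^iP_{t-i}=\tilde O(\kappa).
$$

Put $E_t^0=\alpha\zeta_t+X_t^0$. The same expansion at the preceding $J$ times gives $E_{t-i}=E^0_{t-i}+\tilde O(\kappa)$. Since $\kappa^2\asymp1/L$,

$$
W_t=\kappa\sum_{i=1}^Ja^i\bigl(|E^0_{t-i}|-\ell_{t-2J}\bigr)+\tilde O(1/L).
$$

Let $\bar F=\mathbb EF'(X_t^0)$. Taylor's theorem yields $F(X_t)=\bar FW_t+V_t+\tilde O(1/L)$, where

$$
V_t=F(X_t^0)+\kappa\bigl(F'(X_t^0)-\bar F\bigr)\sum_{i=1}^Ja^i\bigl(|E^0_{t-i}|-\ell_{t-2J}\bigr).
$$

The sum of the $W_t$ telescopes through $P_t$, so it is $O(\sqrt B)=o(T_0)$. The Gaussian variables in $V_t$ are independent of $\mathcal F_{t-2J}$, and $F$ is odd. Therefore

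$$
\mathbb E[V_t\mid\mathcal F_{t-2J}]=\kappa\sum_{i=1}^Ja^i\operatorname{Cov}\bigl(F'(X_t^0),|E^0_{t-i}|\bigr). \tag{23}
$$

For a centered Gaussian pair $(X,Z)$, weighting the density by $e^{-X^2/(2\alpha^2)}$ produces another centered Gaussian pair. Computing its second variance gives

$$
\operatorname{Cov}(F'(X),|Z|)=\sqrt{\frac2\pi}\,\mathbb EF'(X)\left(\sqrt{\operatorname{Var}Z-\frac{\operatorname{Cov}(X,Z)^2}{\alpha^2+\operatorname{Var}X}}-\sqrt{\operatorname{Var}Z}\right).
$$

Every term in (23) is thus nonpositive. The covariance for $i=1$ is bounded away from zero, because

$$
\operatorname{Cov}(X_t^0,E_{t-1}^0)=-\alpha^2\,\frac{1-a}{1+a}+o(1).
$$

Hence (23) is at most $-c\kappa$. Martingale concentration on each residue class modulo $2J$ now gives

$$
\sum_{j\in\mathcal C_t}F(X_j)\le-c\kappa t+\tilde O(t/L+\sqrt t)+o(T_0).
$$

Since $\kappa\asymp L^{-1/2}$ and $\sqrt t\le t/L+L$, this proves (22). ∎

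### A.5 Recovery and risk

*Proof of Theorem 3.* Replacing $\theta$ by $-\theta$ changes the sign of $S$ and leaves $\Phi$ unchanged. We may therefore assume $\varsigma=1$.

We have $|m_0|\le M/L^{14}$ w.o.p. Let $t_*$ be the first exit time of $m_t$ from $(-M/L^2,M)$. Before that time, (16) bounds the terms of (14) as follows.

- The gradient term is at least $-C\gamma(M/L^2)^{k-1}\ge-C\gamma^2B^{-1/2}L^{-4}$.
- The remainder is $O(\gamma^2Md/B)=O(\gamma^2B^{-1/2}L^{-5})$.
- Replacing $\sqrt{1-m_t^2}$ by $1$ in the timing term costs $O(\gamma^2B^{-1/2}LM^2)$.
- By (15), the martingale sum up to time $t$ has absolute value at most $\gamma^2B^{-1/2}L^{-3}t+L^5B^{-1/2}$.

Also $\gamma^2B^{-1/2}T_0=M/L^3$ and $L^5B^{-1/2}\le M/L^{30}$. Lemma 2 therefore gives

$$
m_t\ge\frac{\gamma^2t}{2L^2\sqrt B}-\frac{2M}{L^3}\qquad\text{for all }t\le\min(t_*,T).
$$

The exit occurs through the upper endpoint, and $t_*\le3L^5T_0$.

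Lemma 1 applies with $\bar Q=C$, since (16) gives

$$
L\gamma B^{-1/2}=\frac{M^{k-1}}L,\qquad\frac{\gamma d}B=\frac{M^{k-2}}{L^7},\qquad\frac{L^2\gamma}B=\frac{M^{k-1}}{\sqrt B}=o(M^k).
$$

Descent takes $CM^{2-k}/\gamma=CLT_0$ further steps. Thus $|m_t|\ge1-\iota$ throughout $[T/2,T]$ with probability $1-o(1)$.

The number of samples is $TB=L^{O(1)}MB^{3/2}/\gamma^2$. In case 1 this is
$$L^{O(1)}M^4d^3=d^{3-4/k+O(\epsilon)}.$$
In case 2 it is
$$L^{O(1)}M^6d^5=d^{5-12/(k+1)+O(\epsilon)}.$$
Taking $\epsilon$ small in terms of $\delta$ completes the proof. ∎

*Proof of Corollary 1.* By (1), the smallest loss at overlap $m$ is $\frac12\mathbb Ey^2-\Phi(m)^2$. The first claim follows from Theorem 1, continuity of $\Phi$, and a union bound.

For the second claim, apply (13) on $[T/2,T]$. Since $\gamma T\to\infty$ and $\rho_t\le4\Phi(1)$,

$$
|\rho_T-2\Phi(1)|\le2\bigl(\Phi(1)-\Phi(1-\iota)\bigr)+8\lambda_{\max}\Phi(1)+O(\gamma)+o(1).
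$$

Choose $\lambda_0$ and $\iota$ small, and then $\gamma$. Equation (1) gives the claim, because $(\rho,|m|)=(2\Phi(1),1)$ minimizes $\mathcal L$. ∎
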